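# Recursively Trained Few-Step Diffusion Models: Total Collapse at Every Fresh-Data Proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing in fresh data is the standard remedy for model collapse. Khelifa, Turner and Venkataramanan showed that, with exact sampling and a fresh-data proportion $\alpha$, a recursively trained diffusion model converges to a mixture in which a fraction $\alpha$ of the samples is only one generation away from the data. We show that in high dimension, discretizing the sampler changes this limit completely. We study DDPM with exact scores and $K$ steps on a uniform, randomly offset grid. For every data distribution that is easily told apart from noise at the start of the grid, the recursion ends close to pure Gaussian noise in total variation. For broad classes of data in dimension $d$, this happens for every $\alpha<1$ once $K\ll\sqrt{d/\log d}$, and even when the synthetic fraction is exponentially small. The threshold $\sqrt d$ is sharp up to logarithms. Accumulating data and annealing the truncation time do not help, and held-out likelihood per coordinate does not reveal the collapse. For masked diffusion models with parallel decoding, we show that every stationary model is close to the unigram model under an analogous condition.

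## 1 Introduction

Generative models trained on their predecessors' outputs can drift away from the data, an effect known as *model collapse* [3, 4]. Much of the theory concludes that real data controls the drift, whether it is mixed in at each round [5, 7, 8] or accumulated [6, 9]. The known negative results include persistent excess risk in regression [10] and specially constructed likelihood families [11].

For diffusion models, Khelifa, Turner and Venkataramanan showed that fresh data discounts past score errors geometrically, leaving discretization and initialization errors open [2]. In [1], the starting point of this paper, they identified the limit of the recursion under exact sampling.

**Setting.** Let $p$ be the data distribution on $\mathbb R^d$, let $\alpha\in(0,1)$, and let $\mathcal S$ map a training distribution to the law of the generated samples. As in [1],
$$
\hat p^0=p,\qquad q_i=\alpha p+(1-\alpha)\hat p^i,\qquad \hat p^{i+1}=\mathcal S q_i. \tag{1}
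$$
Suppose the reverse diffusion is initialized and integrated exactly, and stopped at time $t_0$. Then $\mathcal S$ is the Ornstein–Uhlenbeck (OU) operator $\mathcal U_{t_0}$, and [1] proves convergence to
$$
p_\infty^\star=\alpha\sum_{k\ge0}(1-\alpha)^k\,\mathcal U_{(k+1)t_0}p .
$$
Other errors are treated there as perturbations of a given size. Practical samplers, however, take tens of steps in many thousands of dimensions. We ask:

> *What does the recursion converge to when the sampler is discretized, and does fresh data still protect it?*

**Sources of error.** Scores are exact and training sets are infinite. We keep truncation, discretization and the Gaussian initialization. For symmetric data, the last of these is itself a discretization step. It is known empirically that samplers visit states unlike those seen in training [14, 15]. Our concern is the effect of this mismatch on a *mixture*: the sampler can reproduce each component accurately and still give the components entirely wrong weights.

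**Contributions.**

- **Total collapse at every fresh-data proportion.** Under a single distinguishability condition on $p$, the iterates end near $\mathcal N(0,\mathbf I_d)$ (Theorem 3.1). No smoothness or parametric form is assumed. The result covers data accumulation and the annealed truncation proposed in [1].
- **Collapse is hidden from held-out likelihood.** The excess log-loss per coordinate stays $O(1/K+1/d)$ in every generation (Proposition 3.3).
- **A sharp step threshold.** For isotropic Gaussian data, fresh data is lost when $K\ll\sqrt{d/\log d}$ and keeps its full share when $K\gg\sqrt{d\log d}$ (Corollary 3.2 and Theorem 4.1). On any fixed grid, it does not even slow the collapse as $d\to\infty$ (Proposition 4.2).
- **Masked diffusion.** With parallel decoding, the collapse distribution is the product of the token marginals (Theorem 5.1).

**Organization.** Section 2 defines the sampler. Section 3 identifies the limit, Section 4 treats sharpness and speed, and Section 5 treats masked diffusion. Proofs are in the appendices.

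**Notation.** We write $\gamma=\mathcal N(0,\mathbf I_d)$, and $\mathcal P_2$ for the laws with finite second moment. Laws are identified with their densities when these exist. Besides $\mathrm{KL}$, $\mathrm{TV}$ and the Wasserstein distance $\mathcal W_2$, we use the Hellinger affinity $\mathrm{Aff}(\mu,\nu)=\int\sqrt{\mu\nu}$. It is small exactly when a single sample distinguishes $\mu$ from $\nu$.

## 2 Background

**Forward diffusion.** We index the OU process by its signal level $s=e^{-t}$, usually written $\bar\alpha_t$. Thus
$$
\mu_{[s]}:=\mathcal U_{\log(1/s)}\mu=\mathrm{Law}\big(\sqrt s\,\mathbf X+\sqrt{1-s}\,\mathbf Z\big),
$$
where $\mathbf X\sim\mu$ and $\mathbf Z\sim\gamma$ are independent.

**Reverse-time generation and truncation.** Let $\rho=e^{-t_0}$ with $t_0>0$, and take a grid $0<s_1<\dots<s_{K+1}=\rho$. Put $\Delta_j=s_{j+1}-s_j$ and $\beta_j=\Delta_j/s_{j+1}$. The DDPM sampler [12] with noise variance $\beta_j$ and the exact score of $q$ is
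$$
\mathbf Y_1\sim\gamma,\qquad 
\mathbf Y_{j+1}=\frac{\mathbf Y_j+\beta_j\nabla\log q_{[s_j]}(\mathbf Y_j)}{\sqrt{1-\beta_j}}+\sqrt{\beta_j}\,\mathbf Z_j, \tag{2}
$$
with independent $\mathbf Z_j\sim\gamma$.

**Sampling operator.** We set $\mathcal Sq=\mathrm{Law}(\mathbf Y_{K+1})$. Except in Proposition 4.2, the schedule is linear in $s$, as in [13], with an offset drawn afresh for each sample:
$$
h=\frac{\rho}{K+1},\qquad s_j=(j+U)h\quad(1\le j\le K),\qquad U\sim\mathrm{Unif}[0,1). \tag{3}
$$
If $p$ is symmetric under $\mathbf x\mapsto-\mathbf x$, so is every $q_i$. In that case $\mathbf Y_1\sim\gamma$ is exactly the result of one more step of the same scheme, started from zero signal (Appendix A). There is then no separate initialization error.

**Regularity conditions.** We assume only that $p\in\mathcal P_2$ and, for the grid (3), that $t_0\le\log2$.

## 3 Limiting Collapse Distribution of the Discretized Sampler

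The relevant parameter measures how much the data still overlap with noise at a signal level of order $1/K$:
$$
\eta:=\sqrt{\frac{\alpha}{1-\alpha}}\;\mathrm{Aff}\big(p_{[1/(4K)]},\gamma\big).
$$
The following is our main result (proof in Appendix C.1).

**Theorem 3.1 (Total collapse).** *There is a universal constant $C$ with the following property. Let $d,K\ge1$, $p\in\mathcal P_2$ and $\alpha,\varepsilon\in(0,1)$, and suppose that $CK^4\eta\le\varepsilon^2$.*

*(i) The recursion (1) satisfies*
$$
\mathrm{KL}(\gamma\,\|\,\hat p^N)\le\varepsilon\qquad\text{for all }N\ge CK^4\Big(\frac{\mathcal W_2^2(p,\gamma)}{t_0}+\frac1{\varepsilon^2}\Big).
$$
*In particular, $\mathrm{TV}(\hat p^N,\gamma)\le\sqrt{\varepsilon/2}$ for these $N$.*

*(ii) More generally, let each generation use its own truncation time in $(0,\log 2]$. Let $q_0=p$ and, for $i\ge1$,*
$$
q_i=\alpha_ip+(1-\alpha_i)\sum_{j=1}^ia_{i,j}\,\hat p^j .
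$$
*Here $0\le\alpha_i\le\alpha$, each $a_{i,\cdot}$ is a probability vector, and $a_{i,j}\to0$ as $i\to\infty$ for every $j$. Then $\limsup_N\mathrm{KL}(\gamma\|\hat p^N)\le\varepsilon$.*

Part (ii) includes training on all accumulated data. It also includes annealed truncation, which removes the collapse entirely when sampling is exact [1].

In high dimension, the hypothesis is mild (proof in Appendix C.2).

**Corollary 3.2 (Collapse below $\sqrt d$ steps).** *Let $\theta\in(0,1]$, and suppose that either*

- *(a) $p$ is any law supported in $\{\|\mathbf x\|^2\le(1-\theta)d\}$, or*
- *(b) $p=\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\preceq2\mathbf I_d$ and $\|\boldsymbol\Sigma-\mathbf I_d\|_F^2\ge\theta^2d$.*

*Then $\mathrm{Aff}(p_{[1/(4K)]},\gamma)\le e^{-\theta^2d/(576K^2)}$. Consequently, if*
$$
K\le\frac{\theta}{60}\sqrt{\frac d{\log d}}\qquad\text{and}\qquad 1-\alpha\ge e^{-\theta^2d/(576K^2)},
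$$
*then $\limsup_N\mathrm{TV}(\hat p^N,\gamma)\to0$ as $d\to\infty$, uniformly over such $p,K,\alpha$.*

Case (a) covers any image distribution whose images have mean square pixel value at most $1-\theta$. With 99% real data in every round, the limit $p_\infty^\star$ of [1] consists of 99% first-generation samples. The discretized recursion instead ends up generating noise.

**Mechanism.** Informally, the sampler's early states look more like noise than forward-noised data do. The exact score therefore attributes them to the most degraded component of $q_i$. In high dimension, this evidence outweighs the prior weight $\alpha$.

**Proof strategy.** The operator $\mathcal S$ is nonlinear and evaluates scores far in the tails of $q_i$, so we avoid following typical trajectories. We instead use $R_N$, the KL divergence between a pure-noise path and the sampler's path in generation $N$. Three facts make $R_N$ a Lyapunov function.

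1. Averaging over the offset expresses $R_{N+1}$ as the increase of $\mathrm{KL}(\gamma\|(q_N)_{[s]})$ from the start of the grid to its last cell.
2. Fresh data adds at most $\log\frac1{1-\alpha}$ to this divergence. Up to $2\eta$, that much is already present at the start of the grid, so it cancels.
3. A $K$-step sampler must lose a definite amount of divergence in passing from its path to its slightly noised output (Proposition B.2).

Together these give the dimension-free inequality
$$
R_{N+1}\le R_N-cK^{-4}\min(R_N,1)^2+2\eta .
$$

Discretization errors were written as Riemann sums of information curves in [16, 17, 18]. Those curves are computed along data paths, and ours along noise paths. The third fact is the main new step. It complements [2], which lower-bounds the part of a path error that is visible at the endpoint; we lower-bound the part that is lost.

The models continue to assign good likelihood to real data (proof in Appendix C.3).

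**Proposition 3.3 (Held-out likelihood).** *For every $p\in\mathcal P_2$ and $N\ge1$, the recursion (1) satisfies*
$$
\mathrm{KL}\big(p_{[\rho]}\,\|\,\hat p^N\big)\le\log\frac1\alpha+\frac3{2K}\Big(\mathbb E_p\|\mathbf X\|^2+\frac d{t_0}\Big).
$$

Take data as in Corollary 3.2, fix $\alpha,t_0,\theta$, and let $1\ll K\ll\sqrt{d/\log d}$. The excess log-loss per coordinate then vanishes uniformly in $N$, while the samples become noise. That likelihood and sample quality can disagree was pointed out in [19]. Here the training dynamics produce the disagreement.

**Remark 3.4.** The robustness theorem of [1] confines the iterates asymptotically to a $\mathcal W_2$-ball around $p_\infty^\star$. Its radius is proportional to $\sup_i\delta_i$, where $\delta_i=\mathcal W_2(\mathcal Sq_i,\mathcal U_{t_0}q_i)$. There is no contradiction. For $p=\mathcal N(0,v\mathbf I_d)$ with fixed $v\in(0,1)$, equation (12) below gives $\delta_0=O(\sqrt d/K)$. In the regime just described, Theorem 3.1 shows that the recursion drives $\sup_i\delta_i$ to order $\sqrt d$. Accuracy on the data thus does not control accuracy on later training mixtures.

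## 4 Sharpness of the Threshold and Speed of Collapse

Above $\sqrt d$ steps, fresh data keeps its share of the samples (proof in Appendix C.4).

**Theorem 4.1 (Survival above $\sqrt d$ steps).** *Fix $v,\alpha\in(0,1)$ and $t_0$. Let $p=\mathcal N(0,v\mathbf I_d)$, and suppose that $K/\sqrt{d\log d}\to\infty$ as $d\to\infty$. For any sets $A_d$ with $p_{[\rho]}(A_d)\to1$,*
$$
\liminf_{d\to\infty}\ \inf_{N\ge1}\hat p^N(A_d)\ge\alpha .
$$
*In particular, $\inf_{N\ge1}\mathrm{TV}(\hat p^N,\gamma)\ge\alpha-o(1)$.*

Theorem 3.1 uses the grid (3) and allows polynomially many generations. For isotropic data, the next result needs neither a uniform grid nor a random offset, and it gives the exact speed (proof in Appendix C.5).

**Proposition 4.2 (Arbitrary schedules).** *Fix $v,\alpha\in(0,1)$ and any deterministic grid independent of $d$. Let $p=\mathcal N(0,v\mathbf I_d)$, and let $\mathcal N(0,v_N\mathbf I_d)$ be the $N$-th model obtained with no fresh data. Then $0<1-v_N\le e^{-Nt_0}(1-v)$. For every fixed $N$, a sample $\mathbf X\sim\hat p^N$ from the recursion with fresh data satisfies*
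$$
\|\mathbf X\|^2/d\to v_N\quad\text{in probability as }d\to\infty .
$$

The limit does not depend on $\alpha$. From the second generation on, the models degrade as fast as if they saw no real data.

## 5 Collapse of Masked Diffusion Models

The authors of [1] also ask about other noising processes. We treat masked diffusion [20], which is widely used in diffusion language models.

**Parallel decoding.** Let $p$ have full support on $\mathcal V^d$, where $\mathcal V$ is a finite alphabet. Fix a block size $2\le n\le d/2$. The sampler orders the positions uniformly at random and cuts the order into blocks. The first block has a size uniform on $\{n,\dots,2n-1\}$. Later blocks have size $n$, except possibly for a shorter last one. The tokens of each block are drawn independently from the exact conditionals $q(x_i\mid\mathbf x_A)$, where $A$ is the union of the earlier blocks. This is the random-order decoder of [16, 17], with about $K=d/n$ rounds, and we use it as $\mathcal S$ in (1).

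Write $\mu_A$ for the marginal of $\mu$ on $A$. Let $p^\otimes=\bigotimes_ip_{\{i\}}$ be the unigram model, and let $p_{\min}$ be the smallest single-token probability. Define
$$
\eta_n:=\sqrt{\frac\alpha{1-\alpha}}\ \sup_{\nu\text{ product}}\ \mathbb E_{|A|=n}\,\mathrm{Aff}(p_A,\nu_A),
$$
where $A$ is a uniformly random set of $n$ positions. The following is proved in Appendix C.6.

**Theorem 5.1 (Collapse to the unigram model).** *The recursion (1) has a fixed point. Every fixed point $\hat p$, and hence every limit of a convergent trajectory, satisfies*
$$
\mathrm{TV}(\hat p,p^\otimes)\le\frac{10\,d^3}{\alpha^2p_{\min}}\,\eta_n^{1/4}.
$$
*Suppose also that $p$ is invariant under a transitive group of permutations of $\mathcal V$, applied to all positions simultaneously. Then the same bound holds for $\limsup_N\mathrm{TV}(\hat p^N,p^\otimes)$.*

**Example 5.2 (Markov text).** Let $p$ be a stationary Markov chain with a fixed positive transition matrix $T$ whose rows are not all equal. Let $Z$ count the pairs $\{2k-1,2k\}$ contained in $A$.

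Given the tokens of $A$ to its left, such a pair has law $\mu(a)T(a,a')$ for some $\mu\ge\min T$. This law is never a product. By compactness, its affinity with every product law is at most some $\chi<1$ depending only on $T$. Summing out tokens from right to left gives $\mathrm{Aff}(p_A,\nu_A)\le\chi^Z$.

The membership indicators of $A$ are negatively associated [21], so
$$
\mathbb E\chi^Z\le\Big(1-(1-\chi)\tfrac{n(n-1)}{d(d-1)}\Big)^{\lfloor d/2\rfloor}\le e^{-(1-\chi)d/(4K^2)} .
$$
Thus, for fixed $\alpha\in(0,1)$ and $K\ll\sqrt{d/\log d}$, every stationary model generates asymptotically independent tokens.

## 6 Discussion and Future Work

The protection that fresh data gives in [1] rests on the linearity of $\mathcal U_{t_0}$, which preserves mixture weights. Few-step samplers need not preserve them, even with exact scores and a small error per coordinate. In the regimes above, reducing the synthetic fraction barely helps, whereas increasing the number of steps past $\sqrt d$ can restore the share of fresh data.

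**Future directions and limitations.** For general data, our proof needs the uniform grid and its random offset. Other grids are covered only by Proposition 4.2. Grids that are refined near zero signal as $d$ grows may behave differently, as may deterministic samplers and learned scores. The constant in Theorem 3.1 is large, and Proposition 4.2 suggests that its bound on the number of generations is far from optimal. For masked diffusion without symmetry, we characterize all fixed points but do not prove convergence.

## Appendix A. Extended Background and Preliminary Results

**Change of coordinates.** For $q\in\mathcal P_2$ and $s\in(0,1)$, define
$$
u^q_s(\mathbf x)=\log\frac{q_{[s]}}{\gamma}\Big(\frac{\mathbf x}{\sqrt s}\Big),\qquad \mathbf b_s^q=\nabla u_s^q .
$$
With $\mathbf X_j=\sqrt{s_j}\,\mathbf Y_j$, the sampler (2) becomes the Euler scheme
$$
\mathbf X_1\sim\mathcal N(0,s_1\mathbf I_d),\qquad \mathbf X_{j+1}=\mathbf X_j+\Delta_j\mathbf b^q_{s_j}(\mathbf X_j)+\sqrt{\Delta_j}\,\mathbf Z_j. \tag{4}
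$$
For symmetric $q$ we have $\mathbf b^q_s(0)=0$. So $\mathbf X_1$ is then the Euler step from the origin at $s=0$.

By [22, Proposition 2],
$$
\|\nabla\log q_{[s]}(\mathbf y)\|\le\frac{3\|\mathbf y\|+4\mathbb E_q\|\mathbf X\|}{1-s}.
$$
The drifts therefore grow at most linearly, and $\mathcal S$ maps $\mathcal P_2$ into itself.

**The Föllmer process.** For $\nu\in\mathcal P_2$, let $\mathbf X^\nu_s$ be $s\mathbf X$ plus an independent standard Brownian bridge, where $\mathbf X\sim\nu$. Then $\mathbf X_s^\nu/\sqrt s\sim\nu_{[s]}$. We use the standard facts (see [23]) that
$$
\mathrm d\mathbf X_s^\nu=\mathbf b_s^\nu(\mathbf X^\nu_s)\,\mathrm ds+\mathrm d\mathbf B_s,
\qquad
\mathbf b_s^\nu(\mathbf X_s^\nu)=\frac{\mathbb E[\mathbf X-\mathbf X^\nu_s\mid\mathbf X_s^\nu]}{1-s},
$$
and that this drift is a martingale. For $\nu=\gamma$, the drift vanishes and the process is a Brownian motion.

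The function $e^{u^q}$ solves the backward heat equation. Itô's formula applied to $(u_s^\nu-u_s^q)(\mathbf X_s^\nu)$ therefore gives the relative de Bruijn identity [24]: for $0<s<s'<1$,
$$
\mathrm{KL}(\nu_{[s']}\|q_{[s']})-\mathrm{KL}(\nu_{[s]}\|q_{[s]})=\frac12\int_s^{s'}\mathbb E\big\|(\mathbf b_r^\nu-\mathbf b_r^q)(\mathbf X_r^\nu)\big\|^2\,\mathrm dr. \tag{5}
$$
These divergences are finite. Indeed, joint convexity along an optimal coupling gives
$$
\mathrm{KL}(\nu_{[s]}\|q_{[s]})\le\frac{s}{2(1-s)}\,\mathcal W_2^2(\nu,q). \tag{6}
$$

**Averaging over the offset.** On the grid (3), $s_j$ is uniform on $[jh,(j+1)h)$ and $\Delta_j=\min(h,\rho-s_j)$. If $g\ge0$ has antiderivative $G$ on $[h,\rho]$, Fubini's theorem gives
$$
\mathbb E\sum_{j=1}^K\Delta_j\,g(s_j)=\int_h^\rho\frac{\min(h,\rho-s)}h\,g(s)\,\mathrm ds=\frac1h\int_{\rho-h}^\rho G(s)\,\mathrm ds-G(h). \tag{7}
$$

**Lemma A.1 (Two elementary inequalities).**

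*(i) If $\mathbb Ee^\zeta=1$ and $-\mathbb E\zeta\le\Gamma$, then $\mathbb E|\zeta|\le\Gamma+\sqrt{2\Gamma}$.*

*(ii) For positive densities $\nu,\mu,p$ and $q=\alpha p+(1-\alpha)\mu$,*
$$
-2\sqrt{\tfrac\alpha{1-\alpha}}\,\mathrm{Aff}(p,\nu)\ \le\ \mathrm{KL}(\nu\|q)-\log\tfrac1{1-\alpha}\ \le\ \mathrm{KL}(\nu\|\mu).
$$

*Proof.* Part (i) is classical. Pinsker's inequality gives $\mathbb E\zeta_+\le\mathbb E(e^\zeta-1)_+\le\sqrt{\Gamma/2}$, and $\mathbb E|\zeta|=2\mathbb E\zeta_+-\mathbb E\zeta$.

In (ii), the upper bound follows from $q\ge(1-\alpha)\mu$. For the lower bound, note that
$$
\log(x+y)\le2(\sqrt x+\sqrt y-1)\le x-1+2\sqrt y .
$$
Take $x=\mu/\nu$ and $y=\frac\alpha{1-\alpha}\,p/\nu$, and integrate against $\nu$. ∎

## Appendix B. Intermediate Results

Let $\mathbf B$ be a Brownian motion independent of $U$, and put
$$
\boldsymbol\xi_j=\frac{\mathbf B_{s_{j+1}}-\mathbf B_{s_j}}{\sqrt{\Delta_j}},\qquad \boldsymbol\sigma_j=\sqrt{\Delta_j}\,\mathbf b^q_{s_j}.
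$$
By (4), the law of $(U,(\mathbf X_j)_j)$ has density $e^\ell$ with respect to the law of $(U,(\mathbf B_{s_j})_j)$, where
$$
\ell=\sum_{j=1}^K\Big(\boldsymbol\sigma_j(\mathbf B_{s_j})\cdot\boldsymbol\xi_j-\tfrac12\|\boldsymbol\sigma_j(\mathbf B_{s_j})\|^2\Big). \tag{8}
$$
Define the path divergence $R(q)=-\mathbb E\ell$, and write $D_\mu(s)=\mathrm{KL}(\gamma\|\mu_{[s]})$. The function $D_\mu$ is nondecreasing. Equations (5) and (7) give
$$
R(q)=\frac1h\int_{\rho-h}^\rho D_q(s)\,\mathrm ds-D_q(h)<\infty. \tag{9}
$$
By data processing, $D_{\mathcal Sq}(s)\le\mathrm{KL}(\gamma\|\mathcal Sq)\le R(q)$ for all $s$.

The next lemma says that a log-likelihood of the form (8) can be nearly constant only if the constant is nearly zero. Alternating sums over paths are a standard way to detect degenerate additive functionals of Markov chains [25]. The chaining step is a variant of the rotation argument of [26].

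**Lemma B.1 (Rigidity).** *Take a deterministic grid with $\Delta_j\ge s_{K+1}/(4K)$ for all $j$. Define $\ell$ by (8), with arbitrary measurable maps $\boldsymbol\sigma_j:\mathbb R^d\to\mathbb R^d$. Suppose that $\mathbb E|\ell-c|\le\delta$ for a constant $c$, and that $\omega:=31K^{3/2}\delta\le1/16$. Then $|c|\le18\omega$.*

*Proof.* *(a) Each $\boldsymbol\sigma_j$ is insensitive to small perturbations.* Fix $j$, and let $m=s_j+\Delta_j/2$. Given $\mathbf B_m$, draw two copies of the path before $m$ and two copies of the path after $m$, all conditionally independent. Each of the four concatenations is a Brownian motion. Let $\mathbf x,\mathbf x'$ be the two values at $s_j$, and $\mathbf y,\mathbf y'$ the two values at $s_{j+1}$.

Form the alternating sum of $\ell-c$ over the four paths. Every term depending only on the past, or only on the future, cancels. What remains is
$$
\big(\boldsymbol\sigma_j(\mathbf x)-\boldsymbol\sigma_j(\mathbf x')\big)\cdot\frac{\mathbf y-\mathbf y'}{\sqrt{\Delta_j}} .
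$$
The last vector is standard Gaussian and independent of $(\mathbf x,\mathbf x')$. Hence
$$
\mathbb E\|\boldsymbol\sigma_j(\mathbf x)-\boldsymbol\sigma_j(\mathbf x')\|\le4\sqrt{\pi/2}\;\delta. \tag{10}
$$

*(b) Each $\boldsymbol\sigma_j$ is nearly constant.* The vectors $\mathbf x,\mathbf x'$ are jointly Gaussian with correlation $s_j/m=\cos\vartheta$, where $\vartheta\in(0,\pi/2)$. Moreover,
$$
\vartheta^2\ge2(1-\cos\vartheta)=\Delta_j/m\ge1/(4K).
$$
For a unit vector $e\in\mathbb R^3$, let $\mathbf G_e=\sqrt{s_j}\sum_{k=1}^3e_k\mathbf G_k$ with independent $\mathbf G_k\sim\gamma$. If $e,e'$ are at angle $\vartheta$, then $(\mathbf G_e,\mathbf G_{e'})$ has the law of $(\mathbf x,\mathbf x')$. If they are orthogonal, then $\mathbf G_e$ and $\mathbf G_{e'}$ are independent.

Cut a quarter of a great circle into $\lceil\pi/(4\vartheta)\rceil$ arcs of length at most $2\vartheta$. The perpendicular bisector of each arc contains a point at angle exactly $\vartheta$ from both ends. So two orthogonal vectors can be joined by at most $\pi/(2\vartheta)+2\le6\sqrt K$ steps of angle $\vartheta$.

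Summing (10) along these steps bounds the expected distance between two independent copies of $\boldsymbol\sigma_j(\mathbf B_{s_j})$ by $31\sqrt K\delta$. Fixing a suitable value of one copy gives a deterministic vector $\mathbf v_j$ such that
$$
\mathbf e_j:=\boldsymbol\sigma_j(\mathbf B_{s_j})-\mathbf v_j\quad\text{satisfies}\quad\mathbb E\|\mathbf e_j\|\le\omega/K .
$$

*(c) The constants are small.* Let $\tau^2=\sum_j\|\mathbf v_j\|^2$ and $L=\sum_j\mathbf v_j\cdot\boldsymbol\xi_j-\tau^2/2$. Then $L\sim\mathcal N(-\tau^2/2,\tau^2)$ and
$$
\ell=L+\sum_j\mathbf e_j\cdot\boldsymbol\xi_j-\sum_j\mathbf v_j\cdot\mathbf e_j-\frac12\sum_j\|\mathbf e_j\|^2 .
$$
Put $Q=|\ell-c|+|\sum_j\mathbf e_j\cdot\boldsymbol\xi_j|+\sum_j\|\mathbf e_j\|$. Since $\boldsymbol\xi_j$ is independent of $\mathbf e_j$, we have $\mathbb EQ\le\delta+2\omega\le\frac52\omega$. So $Q\le5\omega<1$ with probability at least $1/2$. On that event,
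$$
|L-c|\le Q(1+\tau)\le5\omega(1+\tau).
$$

If $\tau>0$, the density of $L$ is at most $1/(\sqrt{2\pi}\,\tau)$, which forces $\tau\le8\omega(1+\tau)$. In all cases, therefore, $\tau\le16\omega\le1$. The interval $[c-10\omega,c+10\omega]$ then contains $L$ with probability at least $1/2$, so it contains the mean of $L$. Hence $|c|\le10\omega+\tau^2/2\le18\omega$. ∎

**Proposition B.2 (Strict data processing).** *Let $s_*=1-\frac1{2(K+1)}$. For every $q\in\mathcal P_2$,*
$$
\Gamma:=R(q)-D_{\mathcal Sq}(s_*)\ \ge\ 10^{-8}K^{-4}\min(R(q),1)^2 .
$$

*Proof.* Write $R=R(q)$ and $\mu=\mathcal Sq$. We may assume $\Gamma\le1$. Let $F_s=\log(\mu_{[s]}/\gamma)$. For $s\in[s_*,1)$ we have $R-\Gamma\le D_\mu(s)\le R$, so (5) gives
$$
\int_{s_*}^1\frac1s\,\mathbb E_\gamma\|\nabla F_s\|^2\,\mathrm ds\le2\Gamma .
$$
Since $1-s_*\ge1/(4K)$, some $s\in[s_*,1)$ has $\mathbb E_\gamma\|\nabla F_s\|^2\le8K\Gamma$. Fix this $s$ and put $c=\mathbb E_\gamma F_s=-D_\mu(s)$. The Gaussian Poincaré inequality gives $\mathbb E_\gamma|F_s-c|\le\sqrt{8K\Gamma}$.

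Let $\mathbf W=\sqrt{s/\rho}\,\mathbf B_\rho+\sqrt{1-s}\,\mathbf Z$, with $\mathbf Z\sim\gamma$ independent of everything else. Its law is $\gamma$, and becomes $\mu_{[s]}$ after reweighting by $e^\ell$. Hence $\mathbb E[e^\ell\mid\mathbf W]=e^{F_s(\mathbf W)}$. The variable $\zeta=\ell-F_s(\mathbf W)$ therefore satisfies $\mathbb Ee^\zeta=1$ and $-\mathbb E\zeta=R-D_\mu(s)\le\Gamma$. By Lemma A.1(i),
$$
\mathbb E|\ell-c|\le\Gamma+\sqrt{2\Gamma}+\sqrt{8K\Gamma}\le6\sqrt{K\Gamma}.
$$

So some offset $u\le1/2$ has $\mathbb E[\,|\ell-c|\mid U=u]\le12\sqrt{K\Gamma}$. For this offset, $\Delta_j\ge h/2\ge\rho/(4K)$. Put $\omega=372K^2\sqrt\Gamma$. If $\omega\le1/16$, Lemma B.1 gives $R\le|c|+\Gamma\le19\omega$. Otherwise $19\omega>1$. In both cases, $\min(R,1)\le19\omega\le10^4K^2\sqrt\Gamma$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 3.1

We take $C=10^9$. Put
$$
\kappa=\tfrac12\,10^{-8}K^{-4},\qquad \phi(x)=x-\kappa\min(x,1)^2 .
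$$
The function $\phi$ is continuous and nondecreasing on $[0,\infty)$. The hypothesis gives $2\eta\le\kappa\varepsilon^2/2$. Let $R_N=R(q_{N-1})$, so that $\mathrm{KL}(\gamma\|\hat p^N)\le R_N$.

*One-step recursion.* We work in the setting of (ii), which contains that of (i). Let $\mu=\sum_ja_{N,j}\hat p^j$, and let $\rho,h$ be the values used to sample from $q_N$.

Affinity can only increase under further noising, and $h\ge1/(4K)$. Lemma A.1(ii) therefore gives
$$
D_{q_N}(s)\le\log\tfrac1{1-\alpha_N}+D_\mu(s),\qquad D_{q_N}(h)\ge\log\tfrac1{1-\alpha_N}-2\eta .
$$
The logarithms cancel in (9). By convexity of KL,
$$
R_{N+1}\le2\eta+\sum_ja_{N,j}\,\frac1h\int_{\rho-h}^\rho D_{\hat p^j}(s)\,\mathrm ds .
$$
The integrand is at most $R_j$. The first half of the interval lies below $\rho-h/2=\rho s_*\le s_*$. There, Proposition B.2 bounds the integrand by $R_j-2\kappa\min(R_j,1)^2$. Thus
$$
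R_{N+1}\le2\eta+\sum_{j=1}^Na_{N,j}\,\phi(R_j). \tag{11}
$$

*(i)* Here (11) reads $R_{N+1}\le\phi(R_N)+2\eta$. Each generation decreases $R_N$ by at least $\kappa/2$ while $R_N\ge1$, and by at least $\kappa\varepsilon^2/2$ while $R_N\ge\varepsilon$. Once $R_N\le\varepsilon$, this remains true, because $\phi(\varepsilon)+2\eta\le\varepsilon$.

By (9) and (6), $R_1\le D_p(\rho)\le\mathcal W_2^2(p,\gamma)/(2t_0)$. Hence $R_N\le\varepsilon$ for all $N\ge3+\frac2\kappa(R_1+\varepsilon^{-2})$, which proves (i).

*(ii)* Since $2\eta\le\kappa$, induction in (11) gives $R_N\le\max(R_1,1)$ for all $N$. Let $\bar R=\limsup_NR_N$. The total weight of any fixed finite set of generations tends to zero, so (11) gives $\bar R\le2\eta+\phi(\bar R)$. This means $\min(\bar R,1)^2\le2\eta/\kappa<\varepsilon^2$, and so $\bar R\le\varepsilon$. ∎

### C.2 Proof of Corollary 3.2

Let $s=1/(4K)$.

*(a)* Let $0<\lambda\le1/4$ and $x=2\lambda(1-s)\le1/2$. By Cauchy–Schwarz,
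$$
\mathrm{Aff}(p_{[s]},\gamma)^2\le\mathbb E_{p_{[s]}}e^{\lambda\|\mathbf Y\|^2}\cdot\mathbb E_\gamma e^{-\lambda\|\mathbf Y\|^2}.
$$
Evaluating the Gaussian integrals gives
$$
\frac2d\log\mathrm{Aff}(p_{[s]},\gamma)\le-\frac12\log(1-x)+\frac{\lambda s(1-\theta)}{1-x}-\frac12\log(1+2\lambda)\le-\lambda s\theta+3\lambda^2 .
$$
Here we used $-\log(1-x)\le x+x^2$, $(1-x)^{-1}\le1+2x$ and $\log(1+y)\ge y-y^2/2$. Taking $\lambda=s\theta/6$ gives $\mathrm{Aff}\le e^{-s^2\theta^2d/24}$.

*(b)* Let $V_i\le2$ be the eigenvalues of $\mathbf I_d+s(\boldsymbol\Sigma-\mathbf I_d)$. Then
$$
\mathrm{Aff}(p_{[s]},\gamma)=\prod_i\Big(1-\frac{(1-V_i)^2}{(1+V_i)^2}\Big)^{1/4}\le e^{-s^2\theta^2d/36}.
$$

This proves the affinity bound in both cases. The conditions on $K$ and $\alpha$ give $\eta\le e^{-\theta^2d/(1152K^2)}\le d^{-3}$ and $K^4\le d^2$. For $d>C$, apply Theorem 3.1 with $\varepsilon^2=C/d$. ∎

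### C.3 Proof of Proposition 3.3

We follow the martingale argument of [27]. Let $q=q_{N-1}$, so that $q\ge\alpha p$, and evaluate all drifts along $\mathbf X^p$. The function $g(s)=\mathbb E\|\mathbf b^p_s\|^2$ is nondecreasing, and
$$
g(\rho)\le\frac{\mathbb E\|\mathbf X-\mathbf X_\rho^p\|^2}{(1-\rho)^2}\le\mathbb E_p\|\mathbf X\|^2+\frac d{t_0}.
$$
Girsanov's theorem and data processing give
$$
\mathrm{KL}(p_{[\rho]}\|\mathcal Sq)\le\mathbb E_U\Big[\mathrm{KL}(p_{[s_1]}\|\gamma)+\frac12\sum_j\int_{s_j}^{s_{j+1}}\mathbb E\|\mathbf b^p_s-\mathbf b^q_{s_j}\|^2\,\mathrm ds\Big].
$$
By (5) and (6), the first term equals $\frac12\int_0^{s_1}g$, which is at most $h\,g(\rho)$.

By the martingale property, the integrand equals $g(s)-g(s_j)+\mathbb E\|\mathbf b_{s_j}^p-\mathbf b_{s_j}^q\|^2$. The differences of $g$ contribute at most $\frac h2g(\rho)$. By (5) and (7), the remaining terms contribute at most $\mathrm{KL}(p_{[\rho]}\|q_{[\rho]})\le\log(1/\alpha)$. Finally, $h\le1/K$. ∎

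### C.4 Proof of Theorem 4.1

*The sampler on Gaussian data.* On any grid, run (2) with $q=\mathcal N(0,v\mathbf I_d)$. Put
$$
V_j=1-(1-v)s_j,\qquad c_j=\sqrt{1-\beta_j}\;V_{j+1}/V_j .
$$
Since $V_j-\beta_j=(1-\beta_j)V_{j+1}$, the update is $\mathbf Y_{j+1}=c_j\mathbf Y_j+\sqrt{\beta_j}\mathbf Z_j$. So $\mathbf Y_j\sim\mathcal N(0,w_j\mathbf I_d)$, with $w_1=1$ and $w_{j+1}=c_j^2w_j+\beta_j<1$.

The errors $e_j=w_j-V_j$ satisfy $e_1=(1-v)s_1$ and
$$
s_{j+1}e_{j+1}=(V_{j+1}/V_j)^2\,s_je_j+(1-v)\Delta_j^2/V_j .
$$
On the grid (3) we have $s_1,\Delta_j\le2h$, so induction gives $s_je_j\le2hs_j/v$. Hence
$$
w_j>V_j\ \text{ on every grid},\qquad r_j:=\frac{w_j}{V_j}-1\le\frac2{v^2K}\ \text{ on the grid (3)}. \tag{12}
$$

*Change of measure.* Condition on $U$, and let
$$
G_j=\big\{\|\mathbf y\|^2/w_j\le d+2\sqrt{2d\log K}+4\log K\big\}.
$$
The bound $\mathbb P(\chi_d^2>d+2\sqrt{dx}+2x)\le e^{-x}$ of [28] shows that $\mathbf Y_j\in G_j$ for all $j\le K$, except with probability $1/K$.

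On $G_j$, the log-density ratio of $\mathcal N(0,w_j\mathbf I_d)$ to $p_{[s_j]}$ is at most
$$
\frac{dr_j^2}4+\frac{r_j}2\Big(\frac{\|\mathbf y\|^2}{w_j}-d\Big)\le\zeta_d .
$$
By (12) and the growth of $K$, we can choose $\zeta_d\to0$ independently of $j$ and $U$.

Now let $q\in\mathcal P_2$ be any law with $q\ge\alpha p$. Consider a hybrid sampler that uses the score of $p$ until the first $j$ with $\mathbf Y_j\notin G_j$, and the score of $q$ from that step on. Call its output law $\tilde p$. Then $\mathrm{TV}(\tilde p,\mathcal Sp)\le1/K$. Also $\mathrm{KL}(\mathcal Sp\|p_{[\rho]})\le\sup_Udr_{K+1}^2/4\to0$. Therefore $\tilde p(A_d)\to1$.

The chain rule for KL, the density bound, and equations (5) and (7) give
$$
\mathrm{KL}(\tilde p\|\mathcal Sq)\le\frac{e^{\zeta_d}}2\,\mathbb E\sum_j\Delta_j\big\|(\mathbf b^p_{s_j}-\mathbf b^q_{s_j})(\mathbf X^p_{s_j})\big\|^2\le e^{\zeta_d}\log\frac1\alpha .
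$$
Data processing through the indicator of $A_d$ yields
$$
\tilde p(A_d)\log\frac1{\mathcal Sq(A_d)}\le\log\frac1\alpha+o(1),
$$
uniformly in $q$. This proves the first claim. For the second, take $A_d=\{\|\mathbf y\|^2\le wd\}$ with fixed $w\in(1-(1-v)\rho,\,1)$. ∎

### C.5 Proof of Proposition 4.2

By Appendix C.4, $1-\rho(1-v_N)<v_{N+1}<1$. This gives the stated bound on $v_N$, and also $v_N\ge v$.

Let $I_w(r)=\frac12\big(r^2/w-1-\log(r^2/w)\big)$ for $r\ge\sqrt w$, and $I_w(r)=0$ otherwise. Say that a sequence of rotation-invariant laws, indexed by $d$, has *type $w$* if
$$
-\tfrac1d\log\mathbb P\big(\|\mathbf X\|\ge r\sqrt d\big)\to I_w(r)\qquad\text{for all }r\ge0 .
$$
By Cramér's theorem, $\mathcal N(0,w\mathbf I_d)$ has type $w$. We need three facts.

*(a) Mixing.* If $\mu$ has type $w\ge v$, so does $\alpha p+(1-\alpha)\mu$, because $I_v\ge I_w$.

*(b) Adding noise.* If $\mathbf X$ has type $w$, then $a\mathbf X+\sigma\mathbf Z$ has type $a^2w+\sigma^2$ for $a,\sigma>0$.

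To see this, recall that monotone functions converging to a continuous limit converge locally uniformly. So for every $\delta>0$ and all large $d$, the radial tails of $\mathbf X$ and of $\mathcal N(0,w\mathbf I_d)$ bound each other at every radius, up to a factor $e^{\delta d}$ and an additive term $e^{-d/\delta}$. Integrating over level sets gives the same comparison for every nondecreasing $[0,1]$-valued function of the radius. Apply it to $\mathbb P(\|a\mathbf X+\sigma\mathbf Z\|\ge r\sqrt d\mid\|\mathbf X\|)$ and let $\delta\to0$.

*(c) Scores.* Let $q$ have type $w$. By (b), $q_{[s]}$ has type $V=1-(1-w)s$. Define
$$
\Lambda_d(r)=\frac1d\log\int\exp\Big(\frac{r\sqrt{sd}\,x_1}{1-s}-\frac{s\|\mathbf x\|^2}{2(1-s)}\Big)\,q(\mathrm d\mathbf x).
$$
At radius $r\sqrt d$, the function $\frac1d\log q_{[s]}$ equals $\Lambda_d(r)-\frac{r^2}{2(1-s)}$ plus a constant independent of $d$.

The functions $\Lambda_d$ are even and convex, with $-O(1)\le\Lambda_d(0)\le\Lambda_d(r)\le\frac{r^2}{2(1-s)}$. So every subsequence has a further subsequence converging locally uniformly to some $\Lambda$. Along it, the density of $\|\mathbf Y\|/\sqrt d$ under $q_{[s]}$ is $e^{-d(J(r)+o(1))}$, locally uniformly on $(0,\infty)$, where
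$$
J(r)=\tfrac{r^2}{2(1-s)}-\Lambda(r)-\log r+\text{const}.
$$

For $\sqrt V<r<r'$, the shell $[r,r')$ has exponent $I_V(r)$, because $I_V$ is strictly increasing there. Hence $\min_{[r,r']}J=I_V(r)$. Letting $r'\downarrow r$ gives $J(r)=I_V(r)$, which identifies $\Lambda$ on $(\sqrt V,\infty)$. By convexity the derivatives converge too:
$$
\Lambda_d'(r)-\frac r{1-s}\to-\frac rV\qquad(r>\sqrt V).
$$

*Induction.* Suppose $\hat p^N$ has type $v_N$. By (a), so does $q_N$. Define $V_j,c_j,w_j$ as in Appendix C.4, with $v_N$ in place of $v$.

The deterministic part of step $j$ of (2) maps the normalized radius $r$ to
$$
\Phi_d(r)=(1-\beta_j)^{-1/2}\Big[\Big(1-\frac{\beta_j}{1-s_j}\Big)r+\beta_j\Lambda_d'(r)\Big].
$$
This map is nonnegative and nondecreasing, since $\beta_j\le1-s_j$. By (c), it converges to $c_jr$ for $r>\sqrt{V_j}$.

Assume that $\mathbf Y_j$ has type $w_j$ and that $\|\mathbf Y_j\|^2/d\to w_j$ in probability, as holds for $j=1$. By monotonicity, the image of $\mathbf Y_j$ has tail exponent $I_{w_j}(r)$ at radius $c_jr$, for every $r>\sqrt{V_j}$. Since $w_j>V_j$, this exponent vanishes for $r$ near $\sqrt{V_j}$, and hence at all smaller radii. So the image has type $c_j^2w_j$, and its squared normalized radius converges to $c_j^2w_j$ in probability.

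By (b) and the law of large numbers, both assumptions then hold for $j+1$. At $j=K+1$ we obtain them for $\hat p^{N+1}$, with $w_{K+1}=v_{N+1}$. ∎

### C.6 Proof of Theorem 5.1

Let $q$ have full support. Let $\nu$ be the product of its marginals, and $\nu_{\min}$ their smallest value. Draw the order $\pi$ and the first block size as in the sampler, and independently draw $\mathbf x\sim\nu$.

For each rank $k$, let $A_k$ be the set of positions in blocks before that of $k$. Put
$$
\lambda_k(a)=\log\frac{q(x_{\pi(k)}=a\mid\mathbf x_{A_k})}{\nu_{\{\pi(k)\}}(a)},\qquad \ell=\sum_{k=1}^d\lambda_k(x_{\pi(k)}),\qquad R=-\mathbb E\ell .
$$
The sampler's path has density $e^\ell$ with respect to this reference law. Also $\lambda_k=0$ on the first block.

Write $D_\mu(m)=\mathbb E_{|A|=m}\mathrm{KL}(\nu_A\|\mu_A)$. By the chain rule, a token with a context of size $m$ contributes $D_q(m+1)-D_q(m)$ to $R$. Each $m\in\{n,\dots,d-1\}$ occurs as a context size with probability $1/n$, and then serves $\min(n,d-m)$ tokens. Therefore
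$$
R=\frac1n\sum_{m=d-n+1}^dD_q(m)-D_q(n). \tag{13}
$$

*(a) Strict data processing.* Let $\mu=\mathcal Sq$ and $\Gamma=R-D_\mu(d-1)\ge0$. We claim that
$$
\min(R,1)\le45\,d^4\nu_{\min}^{-2}\sqrt\Gamma. \tag{14}
$$
We may assume $\Gamma\le1$. Put $\Gamma'=\Gamma+\sqrt{2\Gamma}$ and $F=\log(\mu/\nu)$. Let $F_i$ be the corresponding log-ratio of the marginals with position $i$ deleted.

Since $D_\mu(d-1)\le D_\mu(d)\le R$, Lemma A.1(i) gives
$$
\mathbb E|\ell-F|\le\Gamma',\qquad \frac1d\sum_i\mathbb E|F-F_i|\le\Gamma' .
$$
Resampling the positions one at a time shows that $\mathbb E|F-c|\le2d\Gamma'$, where $c=\mathbb EF=-D_\mu(d)$. Hence $\mathbb E|\ell-c|\le3d\Gamma'$.

From now on, condition on the first block size being congruent to $d$ modulo $n$. This event has probability $1/n$, and on it all later blocks have size $n\ge2$. Under this conditioning,
$$
\delta:=\mathbb E|\ell-c|\le3nd\,\Gamma'\le4d^2\sqrt\Gamma .
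$$

We will use an elementary inequality. Suppose $f:\mathcal V\to\mathbb R$ has $\min f\le0\le\max f$, and $a,a'$ are independent draws from one marginal of $\nu$. Restricting $a$ to a maximizer and a minimizer of $f$ gives
$$
\mathbb E|f(a)-f(a')|\ge\nu_{\min}(\max f-\min f)\ge\nu_{\min}\|f\|_\infty. \tag{15}
$$
Every log-ratio of two probability vectors satisfies the sign condition.

Let $r$ be a rank in a block before that of $k$, and let $k'\ne k$ lie in the block of $k$. Let $\tilde\lambda_k$ denote $\lambda_k$ after ranks $r$ and $k'$ are transposed. This transposition preserves the reference law, and so does resampling the token at $\pi(k)$.

Form the alternating sum of $\ell-c$ over the four resulting paths. Terms in blocks after that of $k$ are unaffected by the transposition. All other terms except the $k$-th are unaffected by the resampling. So the sum equals $f(a)-f(a')$, where $f=\lambda_k-\tilde\lambda_k$ and $a,a'$ are the two token values. Given $\pi$, these values are independent of $f$. By (15),
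$$
\mathbb E\|\lambda_k-\tilde\lambda_k\|_\infty\le4\delta/\nu_{\min}.
$$

The function $\tilde\lambda_k$ does not depend on the token at $\pi(r)$. So resampling that token changes $\lambda_k$ by at most $8\delta/\nu_{\min}$ in expected sup norm. It changes $\ell$ by at most $2\delta$ in expectation. Apart from terms in later blocks, it affects only the $r$-th term of $\ell$. For every rank $r$, therefore,
$$
\mathbb E|\lambda_r(a)-\lambda_r(a')|\le2\delta+8d\delta/\nu_{\min}\le10d\delta/\nu_{\min}.
$$
By (15) again, $\mathbb E\|\lambda_r\|_\infty\le10d\delta/\nu_{\min}^2$. Summing over $r$ gives $|c|\le\delta+\mathbb E|\ell|\le11d^2\delta/\nu_{\min}^2$. Since $R\le|c|+\Gamma$, this proves (14).

*(b) Fixed points.* The map $\mu\mapsto\mathcal S(\alpha p+(1-\alpha)\mu)$ is continuous on the simplex, because $p$ has full support. Brouwer's theorem gives a fixed point, and the limit of any convergent trajectory is also one.

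Let $\hat p$ be a fixed point, and apply the above to $q=\alpha p+(1-\alpha)\hat p$. Then $\mathcal Sq=\hat p$ and $\nu_{\min}\ge\alpha p_{\min}$. Inserting Lemma A.1(ii) into (13), and using $n\ge2$, we get
$$
R\le\frac1n\sum_{m=d-n+1}^dD_{\hat p}(m)+2\eta_n\le R-\frac\Gamma2+2\eta_n. \tag{16}
$$
So $\Gamma\le4\eta_n$. By (14) and Pinsker's inequality,
$$
\mathrm{TV}(\hat p,\nu)\le\sqrt{\min(R,1)}\le\frac{10\,d^2}{\alpha p_{\min}}\,\eta_n^{1/4}.
$$
The marginals satisfy $\alpha(\nu_{\{i\}}-p_{\{i\}})=(1-\alpha)(\hat p_{\{i\}}-\nu_{\{i\}})$. Hence $\mathrm{TV}(\nu,p^\otimes)\le d\,\frac{1-\alpha}\alpha\,\mathrm{TV}(\hat p,\nu)$. The triangle inequality gives $\mathrm{TV}(\hat p,p^\otimes)\le\frac d\alpha\mathrm{TV}(\hat p,\nu)$, which is the stated bound.

*(c) Symmetric data.* The sampler commutes with permutations of the alphabet. So every $q_N$ has uniform marginals, and $\nu=p^\otimes$ in every generation. Let $R_N$ be the value of $R$ for $q_{N-1}$. The computation (16), together with (14), gives
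$$
R_{N+1}\le R_N-\kappa\min(R_N,1)^2+2\eta_n,\qquad \kappa=\frac12\Big(\frac{p_{\min}^2}{45d^4}\Big)^2 .
$$
If $2\eta_n>\kappa$, the claimed bound exceeds one. Otherwise, the argument of Appendix C.1(ii) gives
$$
\limsup_N\min(R_N,1)\le\sqrt{2\eta_n/\kappa}=90\,d^4p_{\min}^{-2}\sqrt{\eta_n},
$$
and Pinsker's inequality completes the proof. ∎
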